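# Cutting Planes with Misaligned Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether cutting-plane methods survive when each subgradient of a convex function on $\mathbb R^d$ is multiplied by an unknown positive definite matrix. Such misalignment is known to be almost free for gradient descent. We show that it is expensive at high accuracy. If the matrix is fixed, $O(d^2\log(1/\epsilon))$ queries find an $\epsilon$-suboptimal point, and for small $\epsilon$ this is optimal up to a factor $\log d$. If the matrix is a Lipschitz function of the query point, the complexity is quasi-polynomial: accuracy $d^{-a}$ takes $d^{\Theta(\log a)}$ queries, for $a$ ranging from a large constant to any fixed power of $d$. In particular, no algorithm is polynomial in $d$ and $\log(1/\epsilon)$, even for a smooth objective, a noiseless oracle and a matrix very close to the identity.

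## 1 Introduction

Two families of algorithms determine the oracle complexity of Lipschitz convex optimization. Gradient descent uses $O(\epsilon^{-2})$ subgradients and is optimal at low accuracy. Cutting-plane methods use $O(d\log(1/\epsilon))$ and are optimal at high accuracy (Nemirovsky and Yudin, 1983).

Bhaskara et al. (2025) showed that the first family tolerates a strong form of bias. Their oracle has mean $A(x)\nabla f(x)$, where the symmetric positive definite (SPD) matrix $A(x)$ is unknown and varies slowly with $x$, and they still obtain $\tilde O(\epsilon^{-2})$. We ask the corresponding question for the second family. The difficulty is that a cut tilted by even a small angle may discard the minimizer.

Work on biased gradients has concentrated on dimension-free rates; see Demidovich et al. (2023) for a survey. Among lower bounds, the closest is that of Vasin and Gasnikov (2026), who show that relative errors impede acceleration for linear-span methods when the dimension exceeds the number of queries. For the oracle above, we know of no upper bound sub-polynomial in $1/\epsilon$, and no high-accuracy lower bound beyond the $\Omega(d\log(1/\epsilon))$ inherited from exact gradients.

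**Contributions.** We study the noiseless oracle, since noise alone forces polynomial dependence on $1/\epsilon$. There are two cases.

(I) A FIXED MATRIX: An unknown constant preconditioner costs a factor of about $d$. We give an algorithm with $O(d^2\log(1/\epsilon))$ queries and a lower bound of $\Omega(d^2\log(1/\epsilon)/\log d)$. The lower bound holds for deterministic algorithms at inverse polynomial accuracy, and for randomized algorithms at accuracy $d^{-\Omega(d)}$.

(II) A SLOWLY VARYING MATRIX: Under the assumptions of Bhaskara et al., with constant parameters, a deterministic algorithm reaches accuracy $d^{-a}$ with $(da)^{O(\log a)}$ queries. Their bound at this accuracy is $\tilde O(d^{2a})$. We also prove that randomized algorithms need $d^{\Omega(\log a)}$ queries. For example, the complexity at $\epsilon=2^{-d}$ is $d^{\Theta(\log d)}$.

The hard functions in (II) are convex, so polynomially many function *values* would suffice to minimize them (Lee et al., 2018). A gradient with superpolynomially small misalignment can therefore be much less useful than a function value.

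**Organization.** Section 3 treats a fixed matrix. Section 4 gives the algorithm for slowly varying matrices, and Section 5 gives the matching lower bound. Borrowed techniques are credited where they appear.

## 2 Notation and Preliminaries

Unmarked norms are Euclidean or operator norms, and $\mathcal B(x,r)$ is a closed ball. We assume $d\ge2$ and $\epsilon\le1/2$.

*Oracle.* The objective $f:\mathbb R^d\to\mathbb R$ is convex. A query $x$ returns $h(x)=A(x)g$ for some $g\in\partial f(x)$, and nothing else. We write $B(x)=A(x)^{-1}$. Only queries are counted.

*Normalization.* After rescaling, $f$ is 1-Lipschitz, it has a minimizer with $\|x_\star\|\le1$, and $I\preceq B(x)\preceq\kappa I$. Our lower bounds have $A$ close to $I$; halving the oracle's output puts them in this form with $\kappa=3$.

*Lower bounds.* Here $d$ exceeds an absolute constant. Algorithms may query anywhere, and we count the output as a last query. Randomized algorithms must succeed with probability $1/2$. On unused coordinates, $f$ is constant and $A$ is the identity.

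## 3 A Fixed Matrix

**(B1) Oracle & Assumptions.** The matrix $A(x)=A$ is unknown and does not depend on $x$.

The quantity $\langle Bh,x-x_\star\rangle$ is linear in the pair $(B,Bx_\star)$, so we cut in the space of such pairs. Querying the zero of a candidate affine map is the fixed-point device of $\Phi$-regret minimization (Gordon et al., 2008; Daskalakis et al., 2025). The final weights form an accuracy certificate in the sense of Nemirovski et al. (2010).

---
**Algorithm 1** CUT$(x_0,s,\gamma)$, for $0<\gamma\le1$.

1. $\mathcal K_1\gets\{(M,b):M=M^\top,\ I\preceq M\preceq2\kappa I,\ \|b\|\le\kappa\}$.
2. For $t=1,\dots,n=\lceil6d^2\ln(6\kappa^2/\gamma)\rceil$:
   - Let $(M_t,b_t)$ be the centroid of $\mathcal K_t$, and set $x_t\gets x_0+sM_t^{-1}b_t$.
   - Receive $v_t$ with $\|v_t\|\le1$. If $v_t=0$, return $x_t$, with weight $\alpha_t=1$.
   - Set $\ell_t(M,b)=\langle v_t,M(x_t-x_0)/s-b\rangle$ and $\mathcal K_{t+1}\gets\mathcal K_t\cap\{\ell_t\ge0\}$.
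3. Choose a probability vector $\alpha$ minimizing $\max_{\mathcal K_1}\sum_t\alpha_t\ell_t$. Return $\sum_t\alpha_tx_t$.
---

**Lemma 3.1.** *All queries lie in $\mathcal B(x_0,\kappa s)$. For every symmetric $B$ with $I\preceq B\preceq\kappa I$ and every $z\in\mathcal B(x_0,s)$,*
$$\sum_t\alpha_t\langle Bv_t,x_t-z\rangle\le\gamma s.$$

*Proof.* The first claim and the case $v_t=0$ are immediate. Otherwise every cut passes through the centroid, so it retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960).

Suppose some $p\in\mathcal K_1$ has $\ell_t(p)>\gamma$ for all $t$, and put $\theta=\gamma/(6\kappa^2)$. Since $|\ell_t|\le3\kappa^2$ on $\mathcal K_1$, we have $(1-\theta)p+\theta\mathcal K_1\subseteq\mathcal K_{n+1}$. The dimension of $\mathcal K_1$ is at most $2d^2$, so $\theta^{2d^2}\le(1-1/e)^n$. This contradicts the choice of $n$.

By the minimax theorem, $\sum_t\alpha_t\ell_t\le\gamma$ on $\mathcal K_1$. Evaluate this at $(B,B(z-x_0)/s)$. □

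**Theorem 3.2.** *Assume (B1). Then $O(d^2\log(\kappa/\epsilon))$ queries suffice to find an $\epsilon$-suboptimal point.*

*Proof.* Run CUT$(0,1,\epsilon)$ with $v_t=h(x_t)$. Since $Bv_t\in\partial f(x_t)$, Lemma 3.1 with $z=x_\star$ and Jensen's inequality give the claim. □

**Overview of the Lower Bound.** We make the objective visible only near a hidden subspace, following the barrier constructions of Marsden et al. (2022). Their subspace is hard to remember. Ours is hard to learn, because $A$ maps its normals to coordinate vectors. Each query then reveals $O(\log d)$ bits about the subspace, while each new direction of movement inside it requires $\Omega(d\log(1/\epsilon))$ bits.

Let $n=\lfloor d/2\rfloor$. Fix $\theta\le n^{-2}$ with $\epsilon\le\theta^{20}$, and put $\lambda=8n\epsilon/\theta$. Let $C\in\mathbb R^{n\times n}$ have independent Gaussian entries of mean zero and variance $\epsilon$. Call $C$ *good* if $\|C\|\le4n\sqrt\epsilon$, which has probability at least $15/16$. Define
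$$B=\begin{pmatrix}I&C^\top\\C&I\end{pmatrix},\qquad \tilde f(u,v)=\max\{\|v\|_\infty,\ 4n\lambda(\|u\|_\infty-1),\ \lambda\Phi(u)\},\qquad f=\tilde f\circ B.$$
Here $\Phi$ is a maximum of at most $2n$ affine functions, each with slope of norm at most 1 and constant term at most 2.

For a query $(y,x)$, write $(u,v)=B(y,x)=(y+C^\top x,\,x+Cy)$. Since $A\,\partial f(y,x)=\partial\tilde f(u,v)$, the oracle may return the slope of the first active affine piece of $\tilde f$. There are at most $6n$ pieces.

Call a query *close* if $\|u\|_\infty\le2$ and $\|v\|_\infty\le4n\lambda$. At any other query, $\tilde f>4n\lambda$ and no piece of $\Phi$ is active. For good $C$ we have:

- $\|A-I\|\le\epsilon^{1/3}$.
- Close queries satisfy $\|x\|\le6\sqrt n$, and hence $\|u-y\|\le\theta$.
- $f$ is 2-Lipschitz and has a minimizer of norm at most $4\sqrt n$.

Thus normalized accuracy $\epsilon$ requires error at most $8n\epsilon=\lambda\theta$.

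A close query is a *pivot* if its $y$-part is at distance more than $\theta$ from the span of the $y$-parts of earlier pivots.

**Lemma 3.3.** *Fix points $(y_1,x_1),\dots,(y_r,x_r)$ such that each $y_j$ is at distance more than $\theta$ from the span of its predecessors. The probability over $C$ that all are close is at most $\epsilon^{rn/4}$.*

*Proof.* Given $Cy_1,\dots,Cy_{j-1}$, the coordinates of $Cy_j$ are independent Gaussians with standard deviation at least $\theta\sqrt\epsilon$. Each must fall in an interval of length $8n\lambda$. This has probability at most $64n^2\sqrt\epsilon/\theta^2\le\epsilon^{1/4}$. □

**Theorem 3.4.** *Under (B1), even with $\|A-I\|\le\epsilon^{1/3}$, finding an $\epsilon$-suboptimal point requires $\Omega(d^2\log(1/\epsilon)/\log d)$ queries (a) for deterministic algorithms if $\epsilon\le d^{-40}$, and (b) for randomized algorithms if $\epsilon\le d^{-100d}$.*

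*Proof.* Suppose the algorithm makes $N\le c\,n^2\log(1/\epsilon)/\log n$ queries, for a small absolute constant $c$.

*(a)* Take $\theta=n^{-2}$. An adversary keeps a set of good matrices consistent with its answers. When there are $r$ pivots, it has chosen orthonormal $a_0,\dots,a_r$ and uses
$$\Phi(u)=\max_{0\le j\le r}\{2+\langle a_j,u\rangle-5j\theta\}.$$
At each query it first declares the query close or not, keeping the class of matrices with larger probability. If this creates pivot number $r$, it chooses $a_r$ orthogonal to the earlier $a_j$ and to the $y$-parts of all pivots. It then gives the most probable answer and keeps the matrices that produce it.

The retained set has probability at least $\frac12(12n)^{-N}$. Lemma 3.3 therefore gives $r<n/4$ throughout, so the vectors $a_r$ exist.

Consider a close query answered when there are $r$ pivots. It satisfies $|\langle a_j,u\rangle|\le2\theta$ for all $j\ge r$. Later pieces thus lie strictly below piece $r$ there, and all answers are valid for the final $\Phi$. Also, the output has value at least $\lambda(2-(5r+2)\theta)\ge\lambda(2-2/n)$.

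The point $u=-(r+1)^{-1/2}\sum_ja_j$, $v=0$ has value at most $\lambda(2-n^{-1/2})$. So the error exceeds $\lambda\theta$.

*(b)* Take $\theta=n^{-10n}$ and $\gamma=n^{-8}$. Draw $b$ uniformly from $[0,1]^n$, and let $\Phi(u)=\max_j\gamma^j|u_j-b_j|$. The minimum of $f$ is zero.

Let $u^j$ be the $u$-part of the first close query with $|u_i-b_i|\le3\gamma^{j-i}$ for all $i<j$. If the algorithm succeeds, all of $u^1,\dots,u^n$ exist. Before the query $u^j$, the pieces involving $b_j$ are inactive, so the same query arises when those pieces are deleted. Hence $u^j$ is independent of $b_j$. Except with probability $2/n$, every $u^j$ that exists satisfies $|u^j_j-b_j|\ge n^{-2}$.

Suppose that this holds, that $C$ is good, and that the algorithm succeeds. Let $W$ have columns $u^j-b$. The matrix with entries $\gamma^{(i-j)/2}W_{ij}$ has diagonal entries of magnitude at least $n^{-2}$ and other entries of magnitude at most $3n^{-4}$. Hence
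$$\sigma_{\min}(W)\ge\tfrac12n^{-2}\gamma^{n/2}>2\sqrt n\,\theta.$$
Each column of $W$ is within $2\theta$ of the span of $b$ and the $y$-parts of the pivots. There are therefore at least $n-1$ pivots.

Now fix $b$ and the algorithm's coins. The answers and closeness bits form one of at most $(12n)^N$ sequences, and the sequence determines the queries and pivots. By Lemma 3.3, the success probability given that $C$ is good is at most
$$\tfrac{16}{15}\left(2/n+(12n)^N\epsilon^{n(n-1)/4}\right)<\tfrac12.\qquad\square$$

## 4 Slowly Varying Matrices

**(B2) Oracle & Assumptions.** For a known $\rho\ge1$, we have $\|B(x)-B(y)\|\le\rho\|x-y\|$ for all $x,y$. This is assumption (A1) of Bhaskara et al. (2025), normalized and without noise.

**Overview of Techniques.** Treating $B$ as constant on a ball of radius $s$ displaces a cut by about $\rho s^2$. A cut that is deeper than this remains valid. An implicit gradient step of length about $\rho s^2$ produces such a cut, and computing that step is a problem of the same kind at the smaller radius. The radius is squared at each level, so the recursion has doubly logarithmic depth.

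Cuts from proximal steps appear in Solodov and Svaiter (1999) and Loginov et al. (2026), and searches for a step of prescribed length in Carmon et al. (2020). Blanchard et al. (2023) nest cutting-plane methods over blocks of coordinates, whereas we nest them over scales.

For $\mu\ge0$, define
$$T_{\mu,c}(y)=A(y)\partial f(y)+\mu(y-c).$$
A *root* is a point $z$ with $0\in T_{\mu,c}(z)$. If $\mu>0$, a root exists by Kakutani's theorem, applied to $y\mapsto c-A(y)\partial f(y)/\mu$ on $\mathcal B(c,1/\mu)$. The family is closed under regularization:
$$T_{\mu,c}(y)+\nu(y-x)=T_{\mu+\nu,\,(\mu c+\nu x)/(\mu+\nu)}(y).$$
Below, $\Omega$ is a ball of diameter at most $1/(16\rho)$, and $\Gamma=576\kappa^3\rho$.

**Lemma 4.1.** *Let $\mu>0$, let $c,z\in\Omega$, and write $T=T_{\mu,c}$.*

*(a) If $v'\in T(z)$, every root is within $2\kappa\|v'\|/\mu$ of $z$. In particular, a root in $\Omega$ is the only root.*

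*(b) If $z$ is a root and $v\in T(y)$, then $\langle B(z)v,y-z\rangle\ge(\mu/2-\rho\|v\|)\|y-z\|^2$.*

*Proof.* For any $y$, $v\in T(y)$ and $v'\in T(z)$, monotonicity of $\partial f$ gives
$$\begin{aligned}\langle B(y)v-B(z)v',y-z\rangle&\ge\mu\langle B(y)(y-c)-B(z)(z-c),y-z\rangle\\&\ge\mu(1-\rho\|z-c\|)\|y-z\|^2\ \ge\ \tfrac\mu2\|y-z\|^2.\end{aligned}$$
Taking $v=0$ proves (a). For (b), take $v'=0$ and replace $B(y)$ by $B(z)$. □

---
**Algorithm 2** Two mutually recursive procedures.

PROBE$(\mu,c,x,r,\nu_0,\eta)$:

1. Let $J\ge0$ be the least integer with $2^J\nu_0\ge(1+\mu)/r$.
2. For $\nu=2^J\nu_0,\dots,2\nu_0,\nu_0$:
   - Set $\hat y\gets x$ and $s\gets6\kappa r$.
   - While $s>\eta$, set $\hat y\gets$ HALVE$\big(\mu+\nu,\frac{\mu c+\nu x}{\mu+\nu},\hat y,s\big)$ and $s\gets s/2$.
   - If $\|\hat y-x\|\ge r$, return (far, $\hat y$).
3. Return (near, $\hat y$).

HALVE$(\mu,c,x_0,s)$: Return the output of CUT$(x_0,s,\rho s/4)$, answering each of its queries $x$ as follows.

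1. If $\mu\ge8\rho$, answer $v=(4\rho/\mu)\big(h(x)+\mu(x-c)\big)$.
2. Otherwise set $r=36\kappa^2\rho s^2$ and call PROBE$\big(\mu,c,x,r,\frac{\mu}{\Gamma s},\frac{r^2}{32\kappa^2s}\big)$.
   - On "near", stop CUT and return $x$.
   - On "far", answer $v=(x-\hat y)/(7\kappa r)$.
---

**Lemma 4.2.** *Let $c\in\Omega$.*

*(a) Suppose $\mu>0$, $\Gamma s\le1/2$ and $\mathcal B(x_0,2\kappa s)\subseteq\Omega$. If $T_{\mu,c}$ has a root $z\in\mathcal B(x_0,s)$, then HALVE returns a point within $s/2$ of $z$.*

*(b) Put $s'=6\kappa r$. Suppose $\Gamma s'\le1/2$, $\mathcal B(x,4\kappa s')\subseteq\Omega$ and $\eta\le r/2$. Then the output $\hat y$ of PROBE is within $\eta$ of a point $y$ with $\nu(x-y)\in T_{\mu,c}(y)$, for the last $\nu$ used. On "far", $r/2\le\|x-y\|\le6\kappa r$. On "near", $\nu=\nu_0$ and $\|x-y\|\le2r$.*

*Proof.* The parameter $\mu$ at least doubles between nested calls of HALVE, so the recursion is finite. We induct on its depth.

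*(b)* Let $y_\nu$ be a root of $T_{\mu,c}+\nu(\cdot-x)$. For the first $\nu$, Lemma 4.1(a) at $x$ gives $\|y_\nu-x\|\le2\kappa r$.

For a later $\nu$, the preceding stage did not return, so $\|y_{2\nu}-x\|\le2r$. The current operator contains $\nu(x-y_{2\nu})$ at $y_{2\nu}$. Lemma 4.1(a) then gives $\|y_\nu-y_{2\nu}\|\le4\kappa r$.

In both cases $\|y_\nu-x\|\le s'$. Each call of HALVE therefore starts within $2s'$ of $x$ and meets the hypotheses of (a). So $\|\hat y-y_\nu\|\le\eta$ after the while loop, and (b) follows.

*(a)* Every query of CUT has $\|x-z\|\le2\kappa s$.

*Case 1: $\mu\ge8\rho$.* Here $\|h(x)+\mu(x-c)\|\le\mu/(4\rho)$, so $\|v\|\le1$. Lemma 4.1(b) gives $\langle B(z)v,x-z\rangle\ge\rho\|x-z\|^2$. By Lemma 3.1, $\sum_t\alpha_t\|x_t-z\|^2\le s^2/4$, which suffices.

*Case 2: $\mu<8\rho$.* We have $6\kappa r=\frac38\Gamma s^2\le s/5$, so (b) applies. On "near", Lemma 4.1(a) at $y$ gives
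$$\|x-z\|\le2r+4\kappa\nu_0r/\mu=2r+s/4\le s/2.$$

On "far", let $\ell=\|x-y\|\ge r/2$. Since $\|y-z\|\le3\kappa s$, Lemma 4.1(b) gives
$$\langle B(z)(x-y),y-z\rangle\ge-9\kappa^2\rho s^2\ell=-r\ell/4\ge-\ell^2/2.$$
Thus $\langle B(z)(x-y),x-z\rangle\ge\ell^2/2\ge r^2/8$. Replacing $y$ by $\hat y$ loses at most $2\kappa^2s\eta=r^2/16$. Hence $\|v\|\le1$ and
$$\langle B(z)v,x-z\rangle\ge\frac r{112\kappa}>\frac{\rho s^2}4.$$
By Lemma 3.1 this cannot hold at every query, so some probe reports "near". □

The outer loop shrinks the current point toward the origin before each step. This removes the need for bounded level sets.

**Theorem 4.3.** *Assume (B2), and let $a=\log_d(d\kappa\rho/\epsilon)$. A deterministic algorithm finds an $\epsilon$-suboptimal point with $\kappa^5\rho\,(da)^{O(\log 2a)}$ queries.*

*Proof.* Set
$$r=\frac1{6\kappa\Gamma d},\qquad\tau=\frac r{4\kappa},\qquad M=\left\lceil\frac{\ln(2/\epsilon)}\tau\right\rceil,\qquad\nu_*=\frac\epsilon{4M}.$$
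Start from $\hat y_0=y_0=0$. For $t=1,\dots,M$, put $x=(1-\tau)\hat y_{t-1}$ and obtain $\hat y_t$ from PROBE$(0,x,x,r,\nu_*,\epsilon\tau)$. Stop early on "near", and output the last $\hat y_t$.

*Correctness.* Apply Lemma 4.2(b) with $\Omega=\mathcal B(x,4\kappa/(\Gamma d))$. It gives $y_t$ within $\epsilon\tau$ of $\hat y_t$ such that $g=\nu B(y_t)(x-y_t)\in\partial f(y_t)$.

On "far", the point $w=(1-\tau)y_{t-1}+\tau x_\star$ satisfies $\|w-x\|\le2\tau\le\|x-y_t\|/\kappa$. Therefore $\langle g,w-y_t\rangle\ge0$, and
$$f(y_t)-f(x_\star)\le f(w)-f(x_\star)\le(1-\tau)\big(f(y_{t-1})-f(x_\star)\big).$$
After $M$ such steps the gap is at most $\epsilon/2$. On "near", $\|g\|\le\nu_*$ and $\|y_t\|\le7\kappa rt\le M$, so the gap is again at most $\epsilon/2$. Passing to $\hat y_t$ adds at most $\epsilon\tau$.

*Query count.* Let $L=a\ln d$. Give depth 0 to the calls of HALVE made by an outermost probe. By induction, a call at depth $j$ has
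$$\Gamma s\le d^{-2^j}\qquad\text{and}\qquad\mu\ge\nu_*d^{2^j-1}.$$
So the depth is at most $\log_2a+O(1)$.

A call with parameters $(\mu,s)$ makes calls with radius at least $s^3$ and with $\nu\le(1+\mu)/s^2$. Thus $\ln(1/s)$ and $|\ln\mu|$ are $O(3^jL)=O(L^3)$ at depth $j$. Each HALVE makes $O(d^2L^3)$ probes or oracle queries, and each probe makes $O(L^6)$ calls of HALVE. The total is $M\cdot O(d^2L^9)^{\log_2a+O(1)}$, and $M=O(\kappa^5\rho dL)$. □

## 5 A Matching Lower Bound

We build the hard function one block of variables at a time. Each block multiplies the number of queries by $\Omega(m)$, where $m\ge32$ is the block length. The induction uses a stronger oracle. Symbols for auxiliary parameters are local to this section and its appendix.

Let $V=\{x\in\mathbb R^m:\sum_ix_i=0\}$. For $y\in V^k$, let $\omega(y)\in[0,1]^{km}$ be obtained by applying the softmax map $x\mapsto(e^{x_i}/\sum_je^{x_j})_i$ to each block. Put $\operatorname{dist}(y,y')=\|\omega(y)-\omega(y')\|_\infty$. This metric lets us handle unbounded queries.

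**(B3) Oracle & Assumptions.** A *$(k,\Lambda,\eta)$-instance* is a pair $(F,A)$ on $V^k$ such that:

- $F$ is convex, and $\nabla F$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz.
- $F(y)\ge F(0)+\|y\|-\eta$ for all $y$.
- $A$ is symmetric and $\eta$-Lipschitz, with $\|A(y)-I\|\le\eta$.

Write $h=A\nabla F$ and $Q=\langle\nabla F,h\rangle$. The *region* of a query $y$ is $\{y':\operatorname{dist}(y,y')\le1/\Lambda\}$. If $Q<1/\Lambda$ somewhere in the region, the algorithm *wins* and stops. Otherwise it receives $h$ and $Q$ on the whole region.

**Construction Outline.** We add to $F(y)$ a steep smoothed maximum of $m$ new terms $x_i-\phi_i(y)$. The shifts $\phi_i$ are random, so each query uncovers only one new term. We modify $A$ so that the old gradient is erased unless the active terms include a secret index, and finding that index takes $\Omega(m)$ queries. Both the shifts and the secret index are refreshed when $y$ moves, so this cost recurs for every old gradient.

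Let $\#\mathcal A$ denote the number of queries made by an algorithm $\mathcal A$.

**Lemma 5.1.** *There is an absolute constant $c\ge2^{16}$ with the following property. Let $\Lambda\ge\max\{N,(k+1)m\}$ and $\eta\le1/4$. There is a random map from $(k,\Lambda,\eta)$-instances to $(k+1,\Lambda^c,\eta+1/\Lambda)$-instances such that every $N$-query algorithm $\mathcal A'$ for the latter yields an $N$-query algorithm $\mathcal A$ for the former. On every instance and its random image,*
$$\Pr[\mathcal A\text{ wins}]\ge\Pr[\mathcal A'\text{ wins}]-\frac1\Lambda,\qquad\mathbb E[\#\mathcal A]\le\frac{16}m\,\mathbb E[\#\mathcal A']+\frac1\Lambda.$$

Appendix A proves the lemma. Iterating it gives the lower bound.

**Theorem 5.2.** *There is an absolute constant $a_0$ such that, for $a_0\le a\le2^{\sqrt d}$, every randomized algorithm needs $d^{\Omega(\log a)}$ queries to reach accuracy $d^{-a}$ under (B2). This holds even if $f$ is 1-smooth and both $\sup_x\|A(x)-I\|$ and the Lipschitz constant of $A$ are at most $2d^{-\sqrt a}$.*

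*Proof.* Set
$$K=\lfloor\log_c(\sqrt a/4)\rfloor,\quad m=\lfloor d/K\rfloor,\quad N=\lfloor d^{K/2}/4\rfloor,\quad\Lambda_k=d^{c^k\sqrt a}.$$
Then $K\le\sqrt d/32$, so $m\ge16\sqrt d$. Also $\Lambda_0\ge\max\{N,Km\}$ and $\Lambda_K\le d^{a/4}$.

Start from the zero function on $V^0=\{0\}$ and apply Lemma 5.1 $K$ times. This gives a random $(K,\Lambda_K,2/\Lambda_0)$-instance $(F,A)$ of dimension at most $d$. At level zero, the probability of winning is at most the expected number of queries. Hence an $N$-query algorithm wins at level $K$ with probability at most
$$(16/m)^KN+2\sum_k\Lambda_k^{-1}\le\tfrac14+4/\Lambda_0<\tfrac12.$$

The function $f=F/\Lambda_K$ is 1-Lipschitz and 1-smooth, and it has a minimizer in the unit ball. At a $d^{-a}$-suboptimal point, $F-\min F\le\Lambda_K^{-3}$. Smoothness gives $\|\nabla F\|^2\le2\Lambda_K^{-2}$, so $Q<1/\Lambda_K$. Any successful algorithm therefore wins. □

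For $a_0\le a\le d^{O(1)}$ and constant $\kappa\ge3$ and $\rho$, Theorems 4.3 and 5.2 together give complexity $d^{\Theta(\log a)}$.

## 6 Conclusion

Exact gradients, a fixed unknown preconditioner and a slowly varying one allow nearly the same dimension-free rate. At high accuracy their costs are linear, quadratic and quasi-polynomial in the dimension, respectively.

Three gaps remain. Theorems 3.2 and 3.4 differ by a factor $\log d$. For a fixed matrix, we have not ruled out a subquadratic randomized algorithm at inverse polynomial accuracy. For a varying matrix, the constant in the exponent $\Theta(\log a)$ is undetermined; for fixed $a$, our algorithm has exponent $2\log_2a+O(1)$.

## References

- A. Bhaskara, A. Cutkosky, R. Kumar, M. Purohit. Descent with misaligned gradients and applications to hidden convexity. ICLR, 2025.
- M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. arXiv:2306.10096, 2023.
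- Y. Carmon et al. Acceleration with a ball optimization oracle. NeurIPS, 2020.
- C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, J. Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. arXiv:2412.20291, 2025.
- Y. Demidovich, G. Malinovsky, I. Sokolov, P. Richtárik. A guide through the zoo of biased SGD. NeurIPS, 2023.
- G. Gordon, A. Greenwald, C. Marks. No-regret learning in convex games. ICML, 2008.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.
- Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
- T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
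- A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.
- A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. Bull. AMS, 1965.
- M. Solodov, B. Svaiter. A hybrid projection-proximal point algorithm. J. Convex Anal., 1999.
- A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

## A Missing Proofs in Section 5

We prove Lemma 5.1. The parameters
$$\tau,\quad\Delta,\quad\delta,\quad1/\beta,\quad w,\quad\sigma,\quad r$$
are chosen in this order. Each equals $\Lambda^{-j}$, for an absolute constant $j$ that is sufficiently large given the earlier exponents. The last defines $c$ through $r=\Lambda^{-c}$. Since $N,km,m\le\Lambda$, polynomial factors in these quantities are absorbed by the choices.

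### A.1 Tools

*Softmax coordinates.* For $y\in V^k$, let $\Psi(y)=\sum_{j\le k}\ln\sum_ie^{y_{j,i}}$. This function is convex and minimized at 0. Its gradient is 1-Lipschitz and bounded by $\sqrt k$.

**Lemma A.1.** *If $\|\nabla\varphi\|,\|\nabla^2\varphi\|\le M$, then $3M\Psi\pm\varphi\circ\omega$ are convex, and the first two derivatives of $\varphi\circ\omega$ are bounded by $3M$.*

*Proof.* Differentiate one block along a direction $e$. Let $\bar e$ and $\mathrm{Var}$ be the mean and variance of the coordinates of $e$ under the weights $\omega_i$. Then
$$\Psi''=\mathrm{Var}\le\|e\|^2,\qquad\omega_i'=\omega_i(e_i-\bar e),\qquad\omega_i''=\omega_i\big((e_i-\bar e)^2-\mathrm{Var}\big).$$
Summing over blocks gives $\|\omega'\|^2\le\Psi''$ and $\|\omega''\|_1\le2\Psi''$. Hence $|(\varphi\circ\omega)'|\le M\|e\|$ and $|(\varphi\circ\omega)''|\le3M\Psi''$. □

*Bumps.* We use shifted grids as in Ostrand (1965). Let $P=km$ and $\iota=1/(P+1)$. Take a smooth $\psi:\mathbb R\to[0,1]$ that is supported in $[\iota/6,1-\iota/6]$, equals 1 on $[\iota/3,1-\iota/3]$, and has first two derivatives $O(\iota^{-2})$. The *bumps of mesh $\delta$* are
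$$z\mapsto\prod_{l=1}^P\psi(z_l/\delta-j\iota-n_l),\qquad j\in\{0,\dots,P\},\quad n\in\mathbb Z^P.$$
We keep the finitely many whose supports meet $[0,1]^P$. They have three properties.

1. Each has support of $\ell_\infty$-diameter at most $\delta$, and first two derivatives bounded by $(\Lambda/\delta)^{O(1)}$.
2. At every point of $[0,1]^P$ some bump equals 1, because each coordinate rules out at most one $j$.
3. An $\ell_\infty$-ball of radius less than $\iota\delta/6$ meets at most $P+1$ supports, one for each $j$.

*Smoothed maximum.* Let $S(u)=\mathbb E\max_i(u_i+\sigma Z_i)$, with $Z$ uniform on $[0,1]^m$. It is convex and nondecreasing, and $S(u+t\mathbf1)=S(u)+t$. Its gradient is the distribution of the maximizing index and is $O(m/\sigma)$-Lipschitz. Loginov et al. (2026) also use a randomly shifted smoothed maximum to limit the number of coordinates a query reveals.

### A.2 The new instance

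Let $\chi_b$ range over the *fine* bumps, of mesh $\delta$, and $\hat\chi_b$ over the *coarse* bumps, of mesh $\Delta$. Independently draw $\xi_{i,b}$ uniformly from $[0,1]$ and $\zeta_b$ uniformly from $[0,m]$. For $i=1,\dots,m$, define
$$\phi_i(y)=w\sum_b\xi_{i,b}\chi_b(\omega(y)),\qquad\vartheta(y)=\sum_b\zeta_b\hat\chi_b(\omega(y)),\qquad\pi_i(y)=\max\{0,1-|\vartheta(y)-i|_m\}.$$
Here $|\cdot|_m$ is the distance to $m\mathbb Z$, so $\pi(y)$ is a probability vector. Let $\bar\phi$ be the projection of $\phi$ onto $V$. On $V^k\times V$, set
$$F'(y,x)=F(y)+\tau\Psi(y)+\beta S(x-\bar\phi(y)).$$

*The objective.* We can write $F'=F+\beta S(x-\bar\phi+(\tau/\beta)\Psi\mathbf1)$. For small $w$, Lemma A.1 makes each argument of $S$ convex, so $F'$ is convex. Its gradient is bounded by $1/r$ and is $1/r$-Lipschitz. Since $\max_ix_i\ge\|x\|/m$ on $V$,
$$F'(y,x)-F'(0,0)\ge\|y\|-\eta+\frac\beta m\|x\|-\beta\big(2\sup\|\bar\phi\|_\infty+\sigma\big)\ge\|(y,x)\|-\eta-\frac1\Lambda.$$

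*Hiding the term $\tau\Psi$.* We use a symmetric secant correction. Put
$$g=\nabla F+\tau\nabla\Psi,\qquad e=-\tau A\nabla\Psi,\qquad u=\frac g{\max\{\|g\|^2,1/(4\Lambda)\}},$$
$$A_1=A+eu^\top+ue^\top-\langle e,g\rangle uu^\top,\qquad Q_1=\langle g,A_1g\rangle.$$
The norm and the Lipschitz constant of $A_1-A$ are at most $\tau\Lambda^{O(1)}\le1/(2\Lambda)$. Where $Q\ge1/\Lambda$, we have $\|\nabla F\|^2\ge1/(2\Lambda)$, so $\langle u,g\rangle=1$. At such points,
$$A_1g=h,\qquad Q_1=Q+\tau\langle\nabla\Psi,h\rangle\ge\frac1{2\Lambda}.\tag1$$

*The matrix.* Let $v=\mathbf1-m\pi\in V$, so that $\|v\|\le m$. With $D\bar\phi$ denoting the Jacobian, define
$$G=\frac{gv^\top}\beta-(D\bar\phi)^\top,\qquad E=\begin{pmatrix}I&-G\\0&I\end{pmatrix},\qquad A'=E^\top\begin{pmatrix}A_1&0\\0&I\end{pmatrix}E.$$
The choices of $\beta$ and $w$ make the norm and Lipschitz constant of $G$ at most $\Lambda^{-3}$. Thus $(F',A')$ is a $(k+1,1/r,\eta+1/\Lambda)$-instance.

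*The oracle.* Put
$$p=\nabla S(x-\phi(y))=\nabla S(x-\bar\phi(y)),\qquad q=p-\mathbf1/m,\qquad s=m\langle\pi,p\rangle=1-\langle v,q\rangle.$$
Then $\nabla F'=(g-\beta(D\bar\phi)^\top q,\ \beta q)$, and so $E\nabla F'=(sg,\beta q)$. It follows that
$$h'=\Big(sA_1g,\ \ \beta q-s\big(Q_1v/\beta-D\bar\phi\,A_1g\big)\Big),\qquad Q'=s^2Q_1+\beta^2\|q\|^2.\tag2$$
We use two consequences.

- **(O1)** Where $s=0$, we have $h'=(0,\beta q)$ and $Q'=\beta^2\|q\|^2\ge\beta^2/m^2\ge r$.
- **(O2)** Where $Q\ge1/\Lambda$, equations (1) and (2) determine $(h',Q')$ from $(h,Q)$ and the random coefficients. Moreover $Q'\ge r$, because either $s\ge1/2$ or $\|q\|\ge1/(2m)$.

### A.3 The simulation

The algorithm $\mathcal A$ draws $\xi$ and $\zeta$ and runs $\mathcal A'$. The points at which $\mathcal A$ queries its own oracle are called *seeds*. Put $R=2N\Delta$. The parameters ensure that $3NR+r\le1/\Lambda$, that $2N\delta\le R$, and that $\vartheta$ changes by at most 1 over distance $2N\delta+r$.

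In round $t$, the query $(y_t,x_t)$ of $\mathcal A'$ is handled by the first applicable rule.

1. **Covered.** If a seed lies within distance $3tR$ of $y_t$, answer by (O2), using the data from that seed.
2. **Crowded.** If at least $m/8$ earlier rounds $t'$ have $\operatorname{dist}(y_{t'},y_t)\le R$, make $y_t$ a seed and answer by (O2).
3. **Test.** Call an index $i$ *exposed* if an earlier miss $t'$ (defined below) had $i_{t'}=i$ and $\operatorname{dist}(y_{t'},y_t)\le2t\delta$. Fewer than $m/8$ indices are exposed. Let $i_t$ be the first unexposed index maximizing the *score* $x_{t,i}-\phi_i(y_t)$ among unexposed indices.
   - If $|\vartheta(y_t)-i_t|_m\le2$, the round is a *hit*. Make $y_t$ a seed and answer by (O2).
   - Otherwise it is a *miss*. Answer by (O1), computing $p$ from the maximum over only $i_t$ and the exposed indices.

If a seed query wins, $\mathcal A$ stops. The growing radius in the first rule gives the following fact.

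**(∗)** *If round $t$ is not covered, every earlier round within distance $3R$ of $y_t$ was a miss.*

A *tie* is a test in which two unexposed indices have scores within $3\sigma$ of each other.

**Lemma A.2.** *Until a tie occurs or $\mathcal A$ wins, all answers are correct and $\mathcal A'$ does not win.*

*Proof.* By (O2), only misses need checking. Let $(y',x')$ lie in the region of a miss $(y_t,x_t)$, and write $i=i_t$.

Suppose $p_j(y',x')>0$ for some unexposed $j\ne i$. Then the score of $j$ at $(y',x')$ is within $\sigma$ of the largest. Since $0\le\phi\le1/4$ and $\sigma\le1/4$, we get $x'_j\ge\max_lx'_l-1/2$. By the choice of $i$, also $x_{t,i}\ge x_{t,j}-1/4$.

Consequently the softmax weights of $i$ and $j$ are at least $1/(4m)$ at both $x_t$ and $x'$. Taking logarithms shows that $x_{t,i}-x_{t,j}$ and $x'_i-x'_j$ differ by at most $8mr$. For small $r$, the difference of the two scores therefore changes by at most $\sigma$ between the two points. It exceeds $3\sigma$ at $(y_t,x_t)$, which contradicts $p_j(y',x')>0$. So the simulator computes $p$ correctly.

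Every index $l$ in the support of $p$ was thus tested in a miss within distance $2N\delta+r$ of $y'$. Hence $|\vartheta(y')-l|_m>1$, and $\pi_l(y')=0$. So $s=0$ throughout the region, and (O1) applies. □

### A.4 Counting ties and seeds

Round $t$ *touches* a bump if its support contains $\omega(y')$ for some $y'$ within distance $r$ of $y_t$. A round consults only the coefficients of bumps that it touches.

**Lemma A.3.** *A tie occurs with probability at most $\Lambda^{-2}$.*

*Proof.* Fix $t$, distinct indices $i,j$, and a fine bump $b$. Condition on all randomness except $\xi_{i,b}$. Let $\mathcal E$ be the event that round $t$ is a test, that $i$ and $j$ are unexposed, and that $\chi_b(\omega(y_t))=1$.

On $\mathcal E$, any earlier round touching $b$ is within $2\delta$ of $y_t$. It was a miss, by (∗). In that round $i$ was neither exposed nor selected, since otherwise $i$ would be exposed in round $t$. Its selected index and its answer can therefore be computed without $\phi_i$.

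By induction on the rounds, all values of $\xi_{i,b}$ in $\mathcal E$ give the same first $t-1$ rounds and the same query $(y_t,x_t)$. A tie between $i$ and $j$ then confines $\xi_{i,b}$ to one interval of length $6\sigma/w$.

The event $\mathcal E$ requires that $b$ is touched at some time, and whether this happens does not depend on $\xi_{i,b}$. A run touches at most $N(P+1)$ fine bumps. Summing over $b,t,i,j$ bounds the probability of a tie by $6N^2m^2(P+1)\sigma/w\le\Lambda^{-2}$. □

**Lemma A.4.** *If $T$ is the number of simulated rounds, the expected number of seeds is at most $16\,\mathbb E[T]/m$.*

*Proof.* Seeds are more than $3R$ apart, so the balls of radius $R$ around them are disjoint. Crowded rounds therefore create at most $8T/m$ seeds. It remains to show that round $t$ is a hit with probability at most $8/m$, given that it is a test.

Link two of the rounds $1,\dots,t$ if they touch a common coarse bump, and call the connected component of $t$ its *cluster*. Linked rounds are within distance $2\Delta$, so the cluster lies within $R$ of $y_t$. If round $t$ is a test, its cluster contains fewer than $m/8$ earlier rounds, and by (∗) they are all misses.

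Fix a set $\mathcal Z$ of coarse bumps, and condition on all randomness except $(\zeta_b)_{b\in\mathcal Z}$. Let $\mathcal E$ be the event that round $t$ is a test whose cluster touches exactly the coarse bumps in $\mathcal Z$. If $\mathcal E$ is nonempty, fix one run in it. Let $\mathcal M$ be the event that $|\vartheta(y_{t'})-i_{t'}|_m>2$ for all the fixed pairs $(y_{t'},i_{t'})$ from the earlier rounds of that run's cluster.

We claim that $\mathcal E=\mathcal M$. Before round $t$, the fixed run consults $\mathcal Z$ only through those tests. Every outcome in $\mathcal M$ thus reproduces the run up to the choice of $(y_t,i_t)$, and lies in $\mathcal E$. An outcome outside $\mathcal M$ follows the run until one of those tests hits. It then has a hit touching $\mathcal Z$ before round $t$, which is impossible on $\mathcal E$.

At each point of the cluster, some bump of $\mathcal Z$ equals 1, so $\vartheta$ is uniform modulo $m$ there. Each fixed test therefore hits with probability $4/m$. Hence $\Pr[\mathcal M]\ge1/2$, and round $t$ hits with probability at most $8/m$ given $\mathcal E$. Summing over $\mathcal Z$ and $t$ proves the lemma. □

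*Proof of Lemma 5.1.* Section A.2 gives the map. Couple the simulation with the true run of $\mathcal A'$ by using the same randomness. If there is no tie, Lemma A.2 shows that $T\le\#\mathcal A'$ and that $\mathcal A$ wins whenever $\mathcal A'$ does. Lemma A.3 then gives the first inequality, together with $\mathbb E[T]\le\mathbb E[\#\mathcal A']+N/\Lambda^2$. The algorithm $\mathcal A$ makes one query per seed, so it makes at most $N$ queries, and Lemma A.4 gives the second inequality. □
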